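# A Short NP-Completeness Proof for 0/1 Edge Weight Reduction in Directed, Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be a directed, acyclic graph with non-negative rational edge weights. Hambrusch and Tu proved that it is NP-complete to decide whether at most $M$ weights can be set to zero so that no path is longer than $L$. We give a short proof by a reduction from vertex cover, which replaces each vertex by a three-edge path and each edge by a single edge. The resulting graph has no multiple edges, its weights are 1 and 2, and $L=2$. After a change to one weight and to $L$, the same argument gives NP-hardness when the selected weights are multiplied by any fixed $\epsilon$ with $0\le\epsilon<1$.

**Keywords:** Directed, acyclic graphs; longest paths; NP-completeness; time-cost tradeoff; vertex cover.

## 1 Introduction

The completion time of a task graph and the delay of a circuit are both governed by a longest path. When only a limited number of connections can be made faster, one has to choose which ones to improve. Hambrusch and Tu [6] gave efficient algorithms for such problems in trees and series-parallel graphs, and they proved that the 0/1 version is NP-complete in general. This paper gives a simpler proof of that theorem [6, Theorem 5.1].

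We follow the notation of [6]. Let $G=(V,E)$ be a directed, acyclic graph (dag) with one source and one sink, in which each edge $e$ has a weight $d(e)\ge 0$. The *depth* of $G$ is the largest number of edges on a path. Fix $\epsilon$ with $0\le\epsilon<1$. A *0/1 reduction* $R$ selects a set of edges, called the *reduced* edges, and multiplies their weights by $\epsilon$. We write $G_R$ for the resulting graph, $L(G_R)$ for the length of its longest path, and $M(G_R)$ for the number of reduced edges. As usual in statements about NP, input numbers are rationals written in binary. There are three optimization problems:

- *$(G,L)$-problem:* minimize $M(G_R)$ subject to $L(G_R)\le L$.
- *$(G,M)$-problem:* minimize $L(G_R)$ subject to $M(G_R)\le M$.
- *Tradeoff problem:* minimize $f(G_R)=L(G_R)+\gamma\cdot M(G_R)$, where $\gamma>0$ is a constant.

The proof in [6] starts from monotone 3-SAT. It builds two types of clause graphs, each on 26 vertices, links them by consistency edges, and uses multiple edges to rule out unwanted reductions. One direction examines eight kinds of paths, and the other establishes three structural properties.

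The closest other work concerns the discrete time-cost tradeoff problem, in which every job has its own list of durations and costs. De, Dunne, Ghosh, and Wells [3] proved this problem strongly NP-hard. Its hardness is known already for depth three and for deadline 2 (see [2, 8]). Deĭneko and Woeginger [4] reduced vertex cover in cubic graphs to instances of depth three. Grigoriev and Woeginger [5] gave an approximation-preserving reduction from vertex cover, and Svensson [9] gave one from a more general vertex deletion problem. For [3, 4, 5] we rely on the accounts in [2, 9], and we have not compared our gadget with theirs. When costs are small integers, such results transfer to 0/1 reductions with $\epsilon=0$ in three further steps. The jobs are normalized to two alternatives [8], they are turned into edges, and their costs are simulated by multiple edges.

Thus neither the use of vertex cover nor the small depth originates here. Our way of counting, in which a vertex costs one unit outside the cover and two units inside it, is also known. It is used, for example, for length-bounded cuts in [1]. The simplification comes from the observation that a single path with weights $1,2,1$ already offers this choice. To bring its length down to 2, one reduces either its middle edge or both of its outer edges. No edge has to be protected from reduction, the vertex cover instance can be arbitrary, and only two kinds of source-to-sink paths occur. The one outside result we use is the NP-completeness of vertex cover.

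Section 2 contains the complete proof for $\epsilon=0$. In Section 3 we extend it to every fixed $\epsilon$ and deduce that all three optimization problems are NP-hard.

## 2 0/1 reduction for $\epsilon=0$

In this section we prove the theorem of Hambrusch and Tu, with additional restrictions on the instances. A *vertex cover* of an undirected graph $H$ is a set of vertices containing an endpoint of every edge. Given $H$ and a positive integer $k$, it is NP-complete to decide whether $H$ has a vertex cover of size at most $k$ [7].

**Theorem 2.1** *Let $\epsilon=0$. Deciding whether a weighted dag $G$ has a 0/1 reduction $R$ with $M(G_R)\le M$ and $L(G_R)\le L$, for given positive $M$ and $L$, is NP-complete. This holds even if $L=2$, every weight is 1 or 2, and $G$ has depth three and no multiple edges.*

**Proof:** The set of reduced edges is a certificate, since $L(G_R)$ can be computed in polynomial time by visiting the vertices in topological order. Hence the problem is in NP.

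Let $(H,k)$ be an instance of vertex cover, where $H$ has vertices $1,\dots,n$. The dag $G$ has a source $s$, a sink $t$, and vertices $a_i,b_i$ for $1\le i\le n$. Its edges are as follows (see Figure 1).

- For every vertex $i$ of $H$ there is a path $P_i=(s,a_i,b_i,t)$. Its *middle* edge has weight 2, and its two *outer* edges have weight 1.
- For every edge $\{i,j\}$ of $H$ with $i<j$ there is a *cross* edge $(a_i,b_j)$ of weight 1. It creates the path $P_{ij}=(s,a_i,b_j,t)$.

```
       1            2            1
  s -------> a_i -------> b_i -------> t
              |
              |     1
              +------------+
                           |
                           v
  s -------> a_j -------> b_j -------> t
       1            2            1
```

*Figure 1: Paths $P_i$ and $P_j$ and the cross edge for $\{i,j\}$. Vertices $s$ and $t$ are drawn twice.*

The only paths from $s$ to $t$ are the paths $P_i$, of length 4, and the paths $P_{ij}$, of length 3. Every other path is part of one of these. We set $L=2$ and $M=n+k$. The construction takes polynomial time and meets the stated restrictions.

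Suppose $H$ has a vertex cover $C$ with $|C|\le k$. Reduce both outer edges of $P_i$ if $i\in C$, and reduce its middle edge if $i\notin C$. This reduces $n+|C|\le M$ edges and leaves every $P_i$ with length 2. Every $P_{ij}$ contains an outer edge of $P_i$ and an outer edge of $P_j$. Since $C$ contains $i$ or $j$, at least one of these is reduced, and so $P_{ij}$ has length at most 2.

Conversely, suppose $R$ satisfies $M(G_R)\le n+k$ and $L(G_R)\le 2$. Let $E_i$ consist of the edges of $P_i$ and the cross edges leaving $a_i$. The sets $E_1,\dots,E_n$ partition $E$.

**Property 2.1** *Every $E_i$ contains a reduced edge. If it contains only one, this is the middle edge of $P_i$.*

Indeed, $P_i$ has length 4 if none of its edges is reduced, and length 3 if only one outer edge is reduced.

Let $C$ be the set of all $i$ for which $E_i$ contains at least two reduced edges. By Property 2.1 we have $n+|C|\le M(G_R)\le n+k$, and thus $|C|\le k$. Suppose some edge $\{i,j\}$ of $H$, $i<j$, has no endpoint in $C$. By Property 2.1, the only reduced edges in $E_i\cup E_j$ are middle edges. Path $P_{ij}$ lies in $E_i\cup E_j$ and contains no middle edge, so it still has length 3 in $G_R$. This contradicts $L(G_R)\le 2$. Hence $C$ is a vertex cover. □

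Unless P = NP, depth three cannot be lowered to two in this statement. A dag of depth two with one source, one sink, and no multiple edges consists of edge-disjoint source-to-sink paths with at most two edges each. These paths can be optimized separately.

## 3 0/1 reduction for arbitrary $\epsilon$

Hambrusch and Tu remark that their theorem extends to other values of $\epsilon$, and they give suitable weights for $\epsilon=\frac12$. In this section we treat all values at once and then turn to the optimization problems.

**Theorem 3.1** *For every fixed real $\epsilon$ with $0\le\epsilon<1$, deciding whether $G$ has a 0/1 reduction $R$ with $M(G_R)\le M$ and $L(G_R)\le L$ is NP-hard, even for dags of depth three without multiple edges. For rational $\epsilon$ the problem is NP-complete.*

**Proof:** For rational $\epsilon$, membership in NP follows as before. Fix a rational $\alpha$ with $\epsilon\le\alpha<(1+\epsilon)/2$. If $\epsilon$ is rational, we may take $\alpha=\epsilon$. In the construction of Section 2, give every cross edge the weight $1+\alpha$ and set $L=2+2\alpha$. The proof of Theorem 2.1 uses only the following four comparisons with $L$, all of which remain valid.

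(i) If the middle edge or both outer edges of $P_i$ are reduced, its length is at most $2+2\epsilon\le L$.

(ii) If no edge or only one outer edge of $P_i$ is reduced, its length is at least $3+\epsilon>L$.

(iii) If an outer edge on $P_{ij}$ is reduced, its length is at most $2+\alpha+\epsilon\le L$.

(iv) If no edge of $P_{ij}$ is reduced, its length is $3+\alpha>L$.

Hence the required reduction exists if and only if $H$ has a vertex cover of size at most $k$. □

**Corollary 3.2** *For every fixed $\epsilon$ with $0\le\epsilon<1$ and every fixed $\gamma>0$, the $(G,L)$-problem, the $(G,M)$-problem, and the tradeoff problem are NP-hard for 0/1 reductions in dags.*

**Proof:** Let $G$, $L$, and $M$ be as in the proof of Theorem 3.1. There are two kinds of paths from $s$ to $t$, and each can be reduced in eight ways. Their lengths therefore come from a fixed set of at most 16 numbers. In particular, the condition $L(G_R)\le L$ can be tested by table look-up, even for irrational $\epsilon$. An optimal solution to either of the first two problems thus answers the decision problem.

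For the same reason, there is a constant $\delta>0$ such that $L(G_R)>L$ implies $L(G_R)\ge L+\delta$. Let $M^*$ be the optimal value of the $(G,L)$-problem. Reducing all outer edges shows that $M^*\le 2n$. Choose positive integers $W$ and $K$, both $O(n)$, with

$$W\delta>2\gamma n \qquad\text{and}\qquad \gamma K>WL+2\gamma n .$$

Form $G'$ by multiplying all weights of $G$ by $W$ and adding $K$ two-edge paths from $s$ to $t$, each of length $WL$ and each through a new vertex.

An optimal solution of the $(G,L)$-problem, applied to $G'$, has tradeoff value $WL+\gamma M^*\le WL+2\gamma n$. A reduction $R$ with $L(G'_R)<WL$ reduces an edge on every new path, so its value is at least $\gamma K$. A reduction with $L(G'_R)>WL$ has value at least $WL+W\delta$. By the choice of $W$ and $K$, neither is optimal. Hence an optimal tradeoff reduction has $L(G'_R)=WL$ and reduces exactly $M^*$ edges. Solving the tradeoff problem for $G'$ therefore decides whether $M^*\le M$. □
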